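# Projected Gaussian Posteriors under Mesh Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting a Gaussian posterior onto a constraint set gives samples that satisfy some constraints with equality, such as images with a zero background. We determine whether this effect survives refinement of the mesh. For the oblique projection, which underlies constrained randomize-then-optimize sampling, it does not. For every Gaussian and every convex constraint or penalty, the expected number of active constraints obeys a dimension-free bound. For nonnegativity we then treat projections of every Sobolev order $r\ge0$ and priors of every regularity $\alpha$ on a $d$-dimensional torus. If $\alpha\le0$, the samples diverge. If $\alpha>0$, they converge, and zero sets of positive volume occur if and only if $2r<\alpha$. For $0<\alpha<2$, the zero set has Hausdorff dimension $d+\alpha-2r$, truncated to $[0,d]$, and the same exponent counts the zero pixels.

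## 1. Introduction

The unknown in an imaging problem is usually a nonnegative function, and it often vanishes on a whole region. A posterior with a density cannot express this, because it gives each pixel probability zero of vanishing. One remedy is to draw a sample $X\sim\mathcal N(\mu,\Sigma)$ from the unconstrained posterior and replace it by its oblique projection

$$x=\operatorname*{argmin}_{z\in\mathbf C}\|z-X\|_{\Sigma^{-1}} \tag{1.1}$$

onto the constraint set $\mathbf C$. For a linear inverse problem, the two steps merge into one randomized constrained least squares problem [4, 5].

Everink, Dong and Andersen [8] developed this method for general convex sets. They showed that the law of $x$ is proportional to the Gaussian on each face of a polyhedron. Their experiments favour the oblique projection over the Euclidean one and recover a zero background in tomography. The method has since been extended to convex penalties [9] and implemented in software [10]. Astfalck et al. [3] study projections in general norms as the amount of data grows.

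These computations take place on a grid, and a basic requirement in Bayesian inversion is that conclusions persist when the grid is refined [20]. Lassas and Siltanen [14] showed that the total variation prior fails this test, since it loses the edges that it was designed to preserve. To our knowledge, the corresponding question for projected posteriors has been open. In the limit, samples have infinite norm in (1.1), so even the existence of the projection is unclear.

We answer the question in two steps. First, we prove for every Gaussian and every closed convex set that

$$\mathbb E[\text{number of active constraints at }x]\le 2\log\frac1{\mathcal N(\mu,4\Sigma)(\mathbf C)}, \tag{1.2}$$

with a similar bound for penalties. The dimension does not appear. For a prior with continuous samples, the expected number of zero pixels therefore stays bounded while the number of pixels tends to infinity.

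Second, we find the norms that do preserve a zero background. Let the prior samples have regularity $\alpha$, let the projection norm have Sobolev order $r$, and put

$$D=d+\alpha-2r .$$

For $\alpha\le0$, the projected samples diverge. For every $\alpha>0$, zero sets of positive volume occur exactly when $D>d$. For $0<\alpha<2$, on a grid of $N^d$ pixels, a sample that violates the constraint is projected as follows.

| Range | Limiting zero set | Number of zero pixels |
|---|---|---|
| $D<0$ | finite | bounded in mean |
| $0\le D\le d$ | zero volume, dimension $D$ | $N^{D+o(1)}$ |
| $D>d$ | positive volume | of order $N^d$ |

The oblique projection has $D=-\alpha$, and the Euclidean projection has $D=d+\alpha$.

The limit solves an obstacle problem with a random obstacle. For $d=r=1$, such problems reduce to convex minorants and have been studied through the Burgers equation. Groeneboom [13] described the discrete contact set for Brownian motion with a parabolic drift. Sinai [19] found dimension $1/2$ for integrated Brownian motion, and Molchan [17] found dimension $\alpha-1$ for integrated fractional Brownian motion. Our formula extends these exponents to all $d$ and $r$, where there is no convex minorant and in general no maximum principle.

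Our upper bounds start from the use of Stein's identity to count active constraints, known from work on degrees of freedom [2, 16]. We combine it with a transport inequality to get (1.2), and apply it one length scale at a time to get $D$. The lower bounds use difference quotients in the manner of Frehse [12].

Section 2 treats the oblique projection for general constraints and penalties. Section 3 treats nonnegativity and general norms. Section 4 works through examples.

## 2. Oblique projection in any dimension

This section defines the oblique projection of a Gaussian measure on a Banach space, bounds its number of active constraints, and evaluates the bound in a few cases.

### 2.1. Active constraints

We use the following setting and refer to [6] for standard facts on Gaussian measures.

**Assumption 2.1.** $X=\mu+Y$, where $Y$ is a centered Gaussian element of a separable Banach space $E$ and $\mu\in E$. The Cameron–Martin space $H$ of $Y$ is dense in $E$. The function $f:E\to[0,\infty]$ is convex and lower semicontinuous, and $\operatorname{dom}f+H=E$.

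The last condition holds if $\operatorname{dom}f$ has an interior point. If $E=\mathbb R^n$, it holds for every proper $f$, and $\|\cdot\|_H=\|\cdot\|_{\Sigma^{-1}}$.

**Definition 2.2.** The regularized sample is $x=X+h$, where

$$h=\operatorname*{argmin}_{g\in H}\Big\{\tfrac12\|g\|_H^2+f(X+g)\Big\}. \tag{2.1}$$

Its number of active constraints $k(x)$ is the affine dimension of

$$\partial f(x)=\{u\in H: f(x+g)\ge f(x)+\langle u,g\rangle_H\text{ for all }g\in H\}.$$

Only the correction $h$ needs to have finite norm. If $f$ is zero on a polyhedron $\mathbf C\subset\mathbb R^n$ and infinite elsewhere, then $x$ is given by (1.1), and $k(x)$ is the codimension of the smallest face containing $x$.

The minimum in (2.1) is lower semicontinuous in $X$, by weak compactness of balls in $H$. Its gradient along $H$ is $-h$, so $h$ is measurable. Throughout, we bound the mean of a count by the mean of a measurable majorant.

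### 2.2. Sensitivity to a perturbation

When the sample is perturbed, the correction must cancel the perturbation on every active constraint. Gaussian integration by parts limits how large this response can be.

**Lemma 2.3.** Let $V$ be a Hilbert space, $\Psi$ a proper lower semicontinuous convex function on $V$, and $\varphi\in V$. For $t\in\mathbb R$, let $h_t$ minimize $\frac12\|g\|^2+\Psi(t\varphi+g)$.

1. We have $\|h_t-h_{t'}\|^2\le-(t-t')\langle h_t-h_{t'},\varphi\rangle$. In particular, $h_t$ is Lipschitz and has a derivative $\dot h_t$ for almost every $t$.
2. If $\dot h_t$ exists, then $\varphi+\dot h_t$ is orthogonal to $u-u'$ for all $u,u'\in\partial\Psi(t\varphi+h_t)$.
3. If $t\sim\mathcal N(0,\varsigma^2)$, then $\mathbb E\|\dot h_t\|^2\le-\varsigma^{-2}\,\mathbb E[t\langle h_t,\varphi\rangle]$.

*Proof.* Put $x_t=t\varphi+h_t$. Optimality gives $-h_t\in\partial\Psi(x_t)$. Since $\partial\Psi$ is monotone,

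$$\langle h_{t'}+u,\;x_{t'}-x_t\rangle\le0\qquad\text{for all }u\in\partial\Psi(x_t).$$

The choice $u=-h_t$ gives part 1. Dividing by $t'-t$ and letting $t'\to t$ from both sides gives $\langle h_t+u,\varphi+\dot h_t\rangle=0$, which implies part 2. Part 1 gives $\|\dot h_t\|^2\le-\frac{d}{dt}\langle h_t,\varphi\rangle$, and integration by parts gives part 3. ∎

For $\varphi\in H$, let $\xi(\varphi)\sim\mathcal N(0,\|\varphi\|_H^2)$ be the random variable formally equal to $\langle Y,\varphi\rangle_H$. We can write $X=X^\perp+t\varphi$, where $t=\xi(\varphi)/\|\varphi\|_H^2$ is independent of $X^\perp$. Apply Lemma 2.3 conditionally on $X^\perp$, with $\Psi=f(X^\perp+\cdot)$. It shows that the directional derivative $\partial_\varphi h$ exists almost surely and, provided $\mathbb E\|h\|_V^2<\infty$, that

$$\mathbb E\|\partial_\varphi h\|_V^2\le-\mathbb E\big[\xi(\varphi)\langle h,\varphi\rangle_V\big]. \tag{2.2}$$

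Here $V=H$. The same argument applies when the correction is measured in another Hilbert space $V$ containing $\varphi$, as it will be in Section 3.

### 2.3. A dimension-free bound

**Theorem 2.4.** Under Assumption 2.1, let $\Phi(z)=\min_{g\in H}\{f(z+g)+\frac14\|g\|_H^2\}$. Then

$$\mathbb E\,k(x)\;\le\;\mathbb E\,\Phi(\mu+2Y)\;\le\;-2\log\mathbb E\,e^{-f(\mu+2Y)/2}. \tag{2.3}$$

*Proof.* The function $\Phi$ is nonnegative, convex and lower semicontinuous. If $W$ is symmetric and independent of $W'$, then $W=\frac34(2W)+\frac14(-2W)$ gives

$$\mathbb E\,\Phi(W'+W)\le\mathbb E\,\Phi(W'+2W). \tag{2.4}$$

For the first inequality, we may assume that $\mathbb E\,\Phi(\mu+2Y)<\infty$. Since $\|h\|_H^2\le4\Phi(X)$, (2.4) then gives $\mathbb E\|h\|_H^2<\infty$.

Let $(\varphi_j)$ be an orthonormal basis of $H$, and let $\Pi$ be the orthogonal projector onto the closed span of $\partial f(x)-\partial f(x)$. By Lemma 2.3(2), $\Pi\,\partial_{\varphi_j}h=-\Pi\varphi_j$. Hence

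$$k(x)=\sum_j\|\Pi\varphi_j\|_H^2\le\sum_j\|\partial_{\varphi_j}h\|_H^2 .$$

Put $Y_J=\sum_{j\le J}\xi(\varphi_j)\varphi_j$. Since $-h\in\partial f(x)$ and $f(x)\ge0$, every $g\in H$ satisfies

$$-\langle h,Y_J\rangle_H\le f(X+Y_J+g)+\langle h,g-h\rangle_H\le f(X+Y_J+g)+\tfrac14\|g\|_H^2 .$$

Minimize over $g$. Then (2.2), followed by (2.4) with $W=Y-Y_J$ and $W'=\mu+2Y_J$, gives

$$\sum_{j\le J}\mathbb E\|\partial_{\varphi_j}h\|_H^2\le-\mathbb E\langle h,Y_J\rangle_H\le\mathbb E\,\Phi(X+Y_J)\le\mathbb E\,\Phi(\mu+2Y).$$

As $J$ is arbitrary, the first inequality follows.

For the second, assume that $p=\mathbb E\,e^{-f(\mu+2Y)/2}>0$. Let $\nu$ have density $e^{-f(\mu+2\,\cdot)/2}/p$ with respect to the law $\gamma$ of $Y$. Talagrand's inequality [21, 11] provides a coupling of $Y$ with $Y'\sim\nu$ such that $\mathbb E\|Y'-Y\|_H^2\le2\,\mathrm{KL}(\nu\|\gamma)$. Taking $g=2(Y'-Y)$ in the definition of $\Phi$ gives

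$$\mathbb E\,\Phi(\mu+2Y)\le\mathbb E f(\mu+2Y')+2\,\mathrm{KL}(\nu\|\gamma)=-2\log p. \qquad∎$$

For a constraint set, (2.3) becomes (1.2).

**Corollary 2.5.** If $f$ is bounded on some ball of $E$, then $\mathbb E\,k(x)<\infty$. A single finite bound holds for all lower semicontinuous convex functions $f_N$ with $0\le f_N\le f$ in place of $f$.

*Proof.* Every ball has positive probability under the law of $\mu+2Y$, and the right side of (2.3) is increasing in $f$. ∎

Imposing a constraint only on a mesh produces such an $f_N$. The corollary thus covers nonnegativity and box constraints for continuous samples, monotonicity on an interval for $C^1$ samples, and convexity for $C^2$ samples.

### 2.4. Analytic examples

**2.4.1. Orthant.** For $\mathcal N(0,I_n)$ and $\mathbf C=\mathbb R^n_+$, the three terms of (2.3) are $n/2$, $n/2$ and $2n\log2$. The first inequality is therefore sharp, and the second is sharp up to a constant factor.

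**2.4.2. Total variation.** Let $f_N$ be a fixed multiple of the anisotropic total variation of the pixel averages. Then $k(x)$ is the number of pixels minus the number of connected regions on which these averages are constant. If the samples are $C^1$, Corollary 2.5 applies. The penalty then merges only a bounded number of pixels on average, however fine the mesh.

**2.4.3. Finite differences.** Consider nonnegativity with a first-order difference prior, as in [8]. On a periodic grid of $N^d$ points, let

$$\Sigma^{-1}=\lambda A^TA+\delta N^{2-d}L^TL,\qquad\mu=\lambda\Sigma A^Tb,$$

where $L$ takes differences between neighbours. Keep $\lambda,\delta>0$ and $b\in\mathbb R^m$ fixed. Assume that the absolute row sums of $A$ are bounded above and that $\|A\mathbf 1\|_2$ is bounded away from zero. Taking $g$ constant in the definition of $\Phi$ gives

$$\mathbb E\,k(x)\le\tfrac\lambda4\|A\mathbf 1\|_2^2\;\mathbb E\|\mu+2Y\|_\infty^2 .$$

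Every vector $z$ satisfies

$$|z_i-z_j|^2\le R_{ij}\|Lz\|_2^2,\qquad |z_i|\le C\big(\|Az\|_2+\max_j|z_i-z_j|\big).$$

Here $R_{ij}$ is the effective resistance, which is at most $|i-j|$ for $d=1$ and $C\log N$ for $d=2$. These inequalities bound the variances of $Y_i-Y_j$ and $Y_i$. They also bound $\mu_i$, because $\|\mu\|_H\le\sqrt\lambda\|b\|_2$.

For $d=1$, Dudley's entropy bound now gives $\mathbb E\,k(x)=O(1)$. For $d=2$, a union bound gives $\mathbb E\,k(x)=O(\log^2N)$, out of $N^2$ pixels.

## 3. Linear inverse problems with nonnegativity constraints

We now let the projection norm differ from the posterior precision. We first decide when a continuum limit exists, and then determine the volume and the dimension of its zero set.

### 3.1. Bayesian model and discretization

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ and $\Lambda=1-\Delta$. The Sobolev space $H^r$ has norm $\|g\|_r=\|\Lambda^{r/2}g\|_{L^2}$. For points and frequencies, $|\cdot|$ is the maximum norm, and $B(t,\ell)$ is the corresponding ball. Constants $c,C>0$ do not depend on the mesh or on a length scale.

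We observe $b=Ax+e\in\mathbb R^m$, where $(Ax)_i=\int a_ix$ with smooth kernels $a_i$, and $e\sim\mathcal N(0,\lambda^{-1}I)$. The prior is $\mathcal N(0,(\delta\Lambda^s)^{-1})$ with $s>0$. The posterior sample $X=\mu+Y$ has a smooth mean, and its Cameron–Martin space is $H^s$ with

$$\|g\|_H^2=\delta\|g\|_s^2+\lambda\|Ag\|_2^2 .$$

We allow $\lambda=0$. Put $\alpha=s-d/2$. If $\alpha>0$, then $X\in C^\beta$ almost surely for every $\beta<\alpha$, and $\|X\|_\infty$ has all moments [6, 20].

For $r,\rho\ge0$, define the projection norm on $H^r$ by

$$\|g\|_M^2=\|g\|_r^2+\rho\|Ag\|_2^2=\langle Mg,g\rangle,\qquad M=\Lambda^r+\rho A^*A .$$

For $N=2,4,8,\dots$, let $P_N$ average a function over each of the $N^d$ pixels of side $1/N$. If $\alpha>0$, we also allow $N=\infty$, with $P_\infty=I$.

**Definition 3.1.** Call $g\in H^r$ feasible if $P_N(X+g)\ge0$. The projected sample is $x_N=X+h_N$, where $h_N$ is the feasible element of least $M$-norm. Its multiplier is $v_N=Mh_N$. For finite $N$, $n_N$ is the number of pixels on which $P_Nx_N=0$.

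Suppose that $r=s$ and $\rho=\lambda/\delta$. Then $P_Nx_N$ is exactly the oblique projection (1.1) of the Gaussian vector $P_NX$, because the Cameron–Martin norm of that vector is the quotient norm inherited from $H$. For $r=\rho=0$, it is the Euclidean projection.

For finite $N$, the Karush–Kuhn–Tucker conditions show that $v_N$ is nonnegative, constant on pixels, and supported on the zero pixels.

### 3.2. Rough priors

If the samples are not continuous, none of these norms gives a limit.

**Theorem 3.2.** Let $\alpha\le0$. Put $\omega_N=\sqrt{\log N}$ if $\alpha=0$, and $\omega_N=N^{-\alpha}$ otherwise. For all $r,\rho\ge0$, there is $c>0$ such that

$$\mathbb P\Big(\int P_Nx_N\ge c\,\omega_N\Big)\to1 .$$

*Proof.* Write $h=h_N$, $v=v_N$ and $I_N=\int P_Nx_N=\|P_Nx_N\|_{L^1}$. Let $\tilde Ag=(\int g,Ag)$. We have

$$h=\Lambda^{-r}(v-\rho A^*Ah),\qquad \|v\|_{L^1}=\langle Mh,1\rangle\le C\|\tilde Ah\|_2 .$$

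The operator $\Lambda^{-r}$ is a contraction on $L^1$, and $\|a_i-P_Na_i\|_\infty\le C/N$. Hence

$$\|h\|_{L^1}\le C\|\tilde Ah\|_2\le C\|\tilde AP_Nh\|_2+CN^{-1}\|h\|_{L^1}.$$

For large $N$, we absorb the last term and substitute $P_Nh=P_Nx_N-P_NX$ to obtain

$$\|P_NX\|_{L^1}\le I_N+\|h\|_{L^1}\le C\big(I_N+\|\tilde AP_NX\|_2\big).$$

The vector $\tilde AP_NX$ has bounded second moment. Each pixel value of $Y$ has variance at least

$$c\sum_{|j|\le N/2}(1+|j|)^{-2s}\ge c\,\omega_N^2,$$

so $\mathbb E\|P_NX\|_{L^1}\ge c\,\omega_N$. Finally, $\|P_Ng\|_{L^1}\le C\|g\|_H$, so the Gaussian Poincaré inequality bounds the variance of $\|P_NX\|_{L^1}$ uniformly in $N$. Chebyshev's inequality completes the proof. ∎

### 3.3. The continuum limit

For the rest of Section 3, assume that $\alpha>0$. We omit the index when $N=\infty$.

An element of $C(\mathbb T)+H^r$ is evaluated at $t$ as the limit of its averages over $B(t,\ell)$, whenever this limit exists. The zero set is the Borel set

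$$Z=\{t\in\mathbb T:x(t)=0\}.$$

For $N=\infty$, call a nonnegative measure $\sigma$ *admissible* if $\sigma\in H^{-r}$. For finite $N$, call it admissible if it has a density that is constant on pixels. By Lemma A.1, integration against an admissible measure agrees with the Sobolev pairing. Thus $\langle\sigma,X+g\rangle\ge0$ for every feasible $g$.

An admissible measure is a *contact measure* if $\langle\sigma,x_N\rangle=0$. Equivalently, it is concentrated on $Z$ or, for finite $N$, on the zero pixels.

**Lemma 3.3.** For $N\le\infty$, the correction $h_N$ depends continuously on $X\in C(\mathbb T)$, the multiplier $v_N$ is a contact measure, and

$$\|h_N\|_M+v_N(\mathbb T)\le C\|X\|_\infty. \tag{3.1}$$

Moreover, $h_N\to h$ in $H^r$, and $\limsup_N N^{-d}n_N\le\operatorname{vol}Z$. If $\min X<0$, then $v_N(\mathbb T)\to v(\mathbb T)>0$.

*Proof.* Optimality means that $\langle v_N,g-h_N\rangle\ge0$ for all feasible $g$. Adding nonnegative smooth functions to $h_N$ shows that $v_N$ is a nonnegative measure. The constant $\|X\|_\infty$ is feasible, and $v_N(\mathbb T)=\langle h_N,1\rangle_M$. This gives (3.1). Taking smooth $g\ge-X$ that tend uniformly to $-X$ gives $\langle v_N,x_N\rangle\le0$, so $v_N$ is a contact measure.

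If $\|X-X'\|_\infty=\eta$, then $h_N'+\eta$ is feasible for $X$, and $h_N+\eta$ is feasible for $X'$. Adding the two optimality conditions gives

$$\|h_N-h_N'\|_M^2\le\eta\,\big(v_N(\mathbb T)+v_N'(\mathbb T)\big),$$

which proves continuity.

The feasible sets decrease with $N$, and their intersection is the feasible set for $N=\infty$. For $N'>N$, we therefore have $\|h_{N'}-h_N\|_M^2\le\|h_{N'}\|_M^2-\|h_N\|_M^2$. So $h_N$ converges. Its limit is feasible for $N=\infty$ and has norm at most $\|h\|_M$, so it equals $h$.

It follows that $P_Nx_N\to x$ in $L^2$. Hence $\limsup N^{-d}n_N\le\operatorname{vol}\{x\le\eta\}$ for every $\eta>0$. Finally, $\min X<0$ forces $h\ne0$, and hence $v\ne0$. ∎

All our lower bounds come from the next lemma, which says that the multiplier cannot be too concentrated. Write $g^\tau$ for the translate of $g$ by $\tau$.

**Lemma 3.4.** Let $0<\beta\le2$ and $\beta<\alpha$. There is an almost surely finite $K$, independent of $N\le\infty$, such that

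$$\|v_N-v_N^\tau\|_{-r}^2\le K|\tau|^\beta \tag{3.2}$$

for all $\tau\in N^{-1}\mathbb Z^d$ (all $\tau$ if $N=\infty$), and

$$\sum_{R/2<|j|\le R}|\hat v_N(j)|^2\le KR^{2r-\beta} \tag{3.3}$$

for all $R\in\{1,2,4,\dots\}$ with $R\le N/2$. For finite $N$,

$$v_N(\mathbb T)^2\le C\,N^{-d}n_N\sum_{|j|\le N/2}|\hat v_N(j)|^2. \tag{3.4}$$

*Proof.* We drop the index $N$. The translates $v^{\pm\tau}$ are admissible and $v$ is a contact measure, so $\langle v-v^\tau,x-x^\tau\rangle\le0$. Therefore

$$\langle v-v^\tau,h-h^\tau\rangle\le\langle v,X^\tau+X^{-\tau}-2X\rangle\le C\,v(\mathbb T)\|X\|_{C^\beta}|\tau|^\beta .$$

We have $h=\Lambda^{-r}(v-w)$ with $w=\rho A^*Ah$. The left side is thus at least $\frac12\|v-v^\tau\|_{-r}^2-\frac12\|w-w^\tau\|_{-r}^2$. By (3.1), $\|w-w^\tau\|_{-r}\le C\|X\|_\infty|\tau|$. This proves (3.2).

For (3.3), take $\tau=e_i/(2R)$ for $i=1,\dots,d$, and note that $|1-e^{2\pi \mathrm i\, j\cdot\tau}|^2\ge2$ when $R/2<|j_i|\le R$.

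For (3.4), the Cauchy–Schwarz inequality gives $v(\mathbb T)^2\le N^{-d}n_N\|v\|_{L^2}^2$. For $|j|\le N/2$, the modulus of $\hat v(j)$ is at least $(2/\pi)^d$ times that of the discrete Fourier coefficient of the pixel values. The discrete Parseval identity finishes the proof. ∎

### 3.4. Volume of the zero set

We can now say which norms preserve a zero background. The result holds for all $\alpha>0$ and includes the critical case.

**Theorem 3.5.** We have $\mathbb P(\operatorname{vol}Z>0)>0$ if and only if $2r<\alpha$. In addition:

1. If $2r\ge\alpha$, then $N^{-d}n_N\to0$ almost surely.
2. If $2r<\alpha$ and $r\le1$, then $\operatorname{vol}Z\ge\liminf_N N^{-d}n_N>0$ almost surely on $\{\min X<0\}$.

*Proof.* **The case $2r<\alpha$.** If $r<1$, choose $\beta>2r$ in Lemma 3.4. By (3.3), the sum in (3.4) is bounded uniformly in $N$. If $r=1$, the same bound follows from (3.2) with $\beta=2$ and $\tau=e_i/N$, because $|1-e^{2\pi \mathrm i j_i/N}|\ge4|j_i|/N$ for $|j_i|\le N/2$. Lemma 3.3 now gives part 2.

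For arbitrary $r<\alpha/2$, the field $MX$ is Gaussian with continuous paths. The function $-M^{-1}1$ is smooth, so it belongs to $\mu+H$. Hence $\|MX+1\|_\infty<1$ with positive probability. On this event, $h=-X$ satisfies the optimality condition with $v=-MX\ge0$, so $Z=\mathbb T$.

**The case $2r\ge\alpha$.** We show that $\operatorname{vol}Z=0$ almost surely. Part 1 then follows from Lemma 3.3.

Fix a nonzero smooth function $\psi$ with $\int\psi=0$ and compact support in $B=(-1,1)^d$. For $t\in\mathbb T$ and dyadic $\ell\to0$, put $\psi_\ell=\psi((\cdot-t)/\ell)$. Define the Borel functions

$$\vartheta_\ell(X)=\frac{\operatorname{vol}(Z\cap B(t,\ell))}{\operatorname{vol}B(t,\ell)},\qquad\vartheta=\limsup_{\ell\to0}\vartheta_\ell,\qquad m_\ell(X)=\ell^{-d}\langle v,\psi_\ell\rangle .$$

For every $X$, Lebesgue's differentiation theorem gives $\vartheta_\ell\to\mathbf 1_Z(t)$ and $m_\ell\to0$ at almost every $t$. By Fubini's theorem, we may fix a $t$ at which these limits hold almost surely. It suffices to prove that $\mathbb P(\vartheta(X)=1)=0$.

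Let $X'=X+\ell^\alpha\psi_\ell$. These shifts are bounded in $H$, so the Cameron–Martin formula gives

$$\mathbb P(X'\in S)\le C\,\mathbb P(X\in S)^{1/2}\quad\text{for all Borel sets }S. \tag{3.5}$$

Thus $m_\ell(X')\to0$ and $\vartheta_\ell(X')-\vartheta(X')\to0$ in probability.

By Lusin's theorem, $\vartheta$ agrees with a continuous function on $C(\mathbb T)$ outside a set of arbitrarily small probability. Together with (3.5) and $\|X'-X\|_\infty\to0$, this gives $\vartheta(X')\to\vartheta(X)$ in probability. Pass to a subsequence along which all these limits hold almost surely.

Let $h'$ be the correction of $X'$, and put

$$w_\ell(y)=\ell^{-\alpha}(h'-h)(t+\ell y),\qquad y\in B.$$

Wherever both projected samples vanish, $w_\ell=-\psi$. On $\{\vartheta(X)=1\}$, we therefore have $w_\ell\to-\psi$ in measure.

On the other hand, Lemma 2.3(1) gives

$$\|h'-h\|_M^2\le\ell^{\alpha+d}\big(m_\ell(X)-m_\ell(X')\big)=o(\ell^{\alpha+d}).$$

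The Bramble–Hilbert lemma [7] states that every $g\in H^r$ lies within $C\ell^r\|g\|_r$ of a polynomial of degree less than $r$, in the norm of $L^2(B(t,\ell))$. After rescaling, the squared $L^2(B)$ distance from $w_\ell$ to these polynomials is $o(\ell^{2r-\alpha})$, which tends to zero.

A finite-dimensional space is closed under convergence in measure, and $\psi$ is not a polynomial on $B$. Hence $\{\vartheta(X)=1\}$ has probability zero. ∎

### 3.5. Dimension of the zero set

To measure a zero set that has no volume, we apply (2.2) to bumps of a fixed size. Fix a smooth $0\le\varphi\le1$ that equals $1$ on $[-\frac18,\frac18]^d$ and is supported in $(-\frac14,\frac14)^d$. For $\ell=2^{-k}$ with $k\ge1$, let $y$ range over the grid of spacing $\ell/8$ in $\mathbb T$. Put

$$\varphi_y=\varphi\big((\cdot-y)/\ell\big),\qquad\dot h_y=\partial_{\varphi_y}h_N,\qquad S_k=\sum_y\|\dot h_y\|_M^2 .$$

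**Lemma 3.6.** Uniformly in $N\le\infty$,

$$\mathbb E\,S_k\le C\sqrt k\,2^{k\alpha}. \tag{3.6}$$

Almost surely, for all $k$ and $y$ and every contact measure $\sigma$,

$$\langle\sigma,\dot h_y\rangle=-\langle\sigma,\varphi_y\rangle. \tag{3.7}$$

*Proof.* Use (2.2) with $V=(H^r,\|\cdot\|_M)$. The bumps have bounded overlap, so

$$\mathbb E\,S_k\le\mathbb E\sum_y|\xi(\varphi_y)|\,\langle v_N,\varphi_y\rangle\le C\,\mathbb E\Big[v_N(\mathbb T)\max_y|\xi(\varphi_y)|\Big].$$

The maximum is over $C2^{kd}$ centered Gaussians with standard deviations $\|\varphi_y\|_H\le C\ell^{-\alpha}$. The Cauchy–Schwarz inequality and (3.1) give (3.6).

If $\sigma$ is a contact measure, then both $-M^{-1}\sigma$ and $0$ lie in the normal cone of the feasible set at $h_N$. Thus (3.7) follows from Lemma 2.3(2). ∎

**Theorem 3.7.** Let $0<\alpha<2$, $r\ge0$ and $D=d+\alpha-2r$. Almost surely on $\{\min X<0\}$,

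$$\dim_{\mathrm H}Z=\lim_{N\to\infty}\frac{\log n_N}{\log N}=\min\{d,\max\{D,0\}\}.$$

If $D<0$, then $Z$ is almost surely finite, $\mathbb E\,\#Z<\infty$, and $\sup_N\mathbb E\,n_N<\infty$.

*Proof.* **Lower bounds.** On $\{\min X<0\}$, Lemma 3.3 shows that $Z\neq\emptyset$ and that $n_N\ge1$ for large $N$. The case $D>d$ is covered by Theorem 3.5(2). So let $0<D\le d$ and $\beta<\alpha$.

By (3.3) and (3.4), $\liminf_N n_N/N^{d+\beta-2r}>0$. For $N=\infty$ and $0<q<d+\beta-2r$, (3.3) gives

$$\sum_{j\ne0}|j|^{q-d}|\hat v(j)|^2<\infty .$$

The nonzero measure $v$ therefore has finite Riesz energy of order $q$. It is concentrated on $Z$, so $\dim_{\mathrm H}Z\ge q$ [15, Chapter 8]. Letting $\beta\uparrow\alpha$ gives both lower bounds.

**Upper bounds for $r\le d/2$.** Here $D>0$. For finite $N$, take $\ell=2^{-k}=1/N$. Let $\sigma$ be the uniform probability measure on a zero pixel, and let $y$ be the center of that pixel. Then $\langle\sigma,\varphi_y\rangle\ge c$. Splitting the Fourier sum at $|j|=N$ gives $\|\sigma\|_{-r}^2\le CN^{d-2r}\log N$.

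By (3.7), $\|\dot h_y\|_M\|\sigma\|_{-r}\ge c$. Summing over the zero pixels gives

$$n_N\le CN^{d-2r}(\log N)\,S_k .$$

By (3.6) and the Borel–Cantelli lemma along dyadic $N$, we get $n_N\le N^{D+o(1)}$ almost surely.

For $N=\infty$, (3.6) likewise gives $S_k\le2^{k(\alpha+o(1))}$ almost surely. Suppose that $D<\zeta<\dim_{\mathrm H}Z$. Frostman's lemma [15, Chapter 8] provides a probability measure $\sigma$ on $Z$ with $\sigma(B(t,\eta))\le C\eta^\zeta$ for all $t$ and $\eta$. Constants in the remainder of this case may depend on $\sigma$.

Choose $q$ with $d-2r<q<\zeta-\alpha$. The kernel of $\Lambda^{-r}$ is at most $C|t|^{-q}$. Partition $\mathbb T$ into cubes $Q_y$ of side $\ell/8$ centered at the points $y$, and let $\sigma_y$ be the restriction of $\sigma$ to $Q_y$. Then

$$\|\sigma_y\|_{-r}^2\le C\ell^{\zeta-q}\sigma(Q_y),\qquad\langle\sigma_y,\varphi_y\rangle=\sigma(Q_y).$$

Each $\sigma_y$ is a contact measure, so (3.7) gives $\|\dot h_y\|_M^2\ge c\,\ell^{q-\zeta}\sigma(Q_y)$. Hence $S_k\ge c\,2^{k(\zeta-q)}$ for all $k$. This is a contradiction, since $\zeta-q>\alpha$.

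**Upper bounds for $r>d/2$.** In this range, a single zero forces only a bounded response, so we use pairs of zeros. If $D\ge0$, put $\theta=r-d/2$, so that $\alpha-2\theta=D$. If $D<0$, choose $\theta\in(\alpha/2,1)$ with $\theta\le r-d/2$. In both cases $0<\theta<1$, and $H^r$ embeds in $C^\theta$.

Let $Z_\infty=Z$. For finite $N$, let $Z_N$ be the set of centers of zero pixels. For $z\in Z_N$, let $\sigma_z$ be the point mass at $z$ if $N=\infty$, and the uniform probability measure on its pixel otherwise. These are contact measures.

For $2^k\le N$, choose nested sets $T_0\subset T_1\subset\cdots$, where $T_k$ is a maximal subset of $Z_N$ with mutual distances at least $2^{-k}$. Then $\#T_0\le1$.

Let $z\in T_k\setminus T_{k-1}$ and $\ell=2^{-k}$. By maximality, some $z'\in T_{k-1}$ satisfies $\ell\le|z-z'|<2\ell$. Choose a grid point $y$ with $|y-z|\le\ell/16$. The bump $\varphi_y$ equals $1$ on $B(z,\ell/16)$ and vanishes outside $B(z,5\ell/16)$. Since pixels have side at most $\ell$, (3.7) gives

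$$\langle\sigma_z,\dot h_y\rangle\le-8^{-d},\qquad\langle\sigma_{z'},\dot h_y\rangle=0 .$$

So $\dot h_y$ changes by at least $8^{-d}$ over a distance of at most $3\ell$. The embedding gives $\|\dot h_y\|_M^2\ge c\,\ell^{-2\theta}$. Different points $z$ give different points $y$, and therefore $\#(T_k\setminus T_{k-1})\le C2^{-2\theta k}S_k$. By (3.6),

$$\mathbb E\,\#T_J\le1+C\sum_{k=1}^J\sqrt k\;2^{k(\alpha-2\theta)}. \tag{3.8}$$

For $N=2^J$, we have $\#T_J=n_N$. For $N=\infty$, the balls of radius $2^{-J}$ around $T_J$ cover $Z$, and $\#T_J$ increases to $\#Z$.

If $D<0$, the series in (3.8) converges, which proves the finiteness claims. If $D\ge0$, the right side of (3.8) is $2^{J(D+o(1))}$. In either case, the Borel–Cantelli lemma gives the stated upper bounds. ∎

The case $\lambda=0$ is included. The almost sure conclusions of Theorems 3.5 and 3.7 therefore hold for every posterior that has a density with respect to the prior. This covers nonlinear forward maps and non-Gaussian noise.

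## 4. Examples

We apply the results to the two kinds of problem considered in [8] and to a stochastic obstacle problem. We then show why Theorem 3.7 needs an upper bound on $\alpha$.

### 4.1. Deblurring and tomography

A first-order prior in one dimension has $\alpha=1/2$. A projected sample vanishes on a set of positive length for $r<1/4$, on a null set of dimension $3/2-2r$ for $1/4\le r\le3/4$, and on a finite set for $r>3/4$. The oblique projection has $r=1$.

A first-order prior in two dimensions has $\alpha=0$, so the projected samples diverge. A second-order prior has $\alpha=1$ and gives a limit. That limit can have a zero background of positive area exactly when $r<1/2$, whereas the oblique projection has $r=2$.

The choice $r=0$, $\rho>0$ works for every $\alpha>0$. Unlike the Euclidean projection, it still couples the pixels through the forward operator. It also cannot increase the $M$-distance between a sample and a nonnegative true signal.

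### 4.2. An elliptic equation with reflection

Let $\dot W$ be white noise and $d\le3$. The system

$$(1-\Delta)x=\dot W+v,\qquad x\ge0,\quad v\ge0,\quad\langle v,x\rangle=0$$

is a periodic version of the reflected equation of Nualart and Tindel [18]. It is the case $s=2$, $r=1$, $\delta=1$, $\lambda=\rho=0$. By Theorem 3.7, its contact set almost surely has dimension $d/2$ whenever $v\ne0$.

### 4.3. Smooth priors

Let $\alpha>2$, $\rho=0$ and $d+2<2r<d+\alpha$, so that $D>0$. The kernel $G$ of $\Lambda^{-r}$ is then even and $C^2$.

The law of $X$ has full support in $C^2$. Hence, for a fixed $c>0$ and any $\varepsilon_0>0$, with positive probability there is a point $z$ such that

$$X(z)=-\varepsilon\in(-\varepsilon_0,0),\qquad X(t)\ge-\varepsilon+c|t-z|^2\quad\text{for all }t.$$

For small $\varepsilon_0$, the correction $h=\varepsilon G(\cdot-z)/G(0)$ is feasible and optimal, and $Z=\{z\}$. The almost sure dimension formula therefore fails in this range.

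## 5. Conclusion

For a fixed Gaussian posterior with continuous samples, the oblique projection has a continuum limit, but that limit touches zero at only finitely many points. The same finiteness holds for every convex constraint with nonempty interior and every continuous nonnegative convex penalty. A zero background survives refinement when the order of the projection norm is less than half the regularity of the prior, and not otherwise.

These statements concern refinement with the data and hyperparameters held fixed. The bound (1.2) can be large when the noise is small, so it does not conflict with the zero backgrounds seen on the fixed grids of [8]. It does limit the resolution at which they can persist.

We have not determined whether $Z$ is finite when $D=0$. The possible dimensions of $Z$ when $2\le\alpha\le2r$ also remain open.

## References

1. D. R. Adams and L. I. Hedberg, *Function Spaces and Potential Theory*, Springer, 1996.
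2. D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, *Inf. Inference* 3 (2014).
3. L. Astfalck, D. Sen, S. Patra, E. Cripps and D. Dunson, Posterior projection for inference in constrained spaces, arXiv:1812.05741.
4. J. M. Bardsley and C. Fox, An MCMC method for uncertainty quantification in nonnegativity constrained inverse problems, *Inverse Probl. Sci. Eng.* 20 (2012).
5. J. M. Bardsley and P. C. Hansen, MCMC algorithms for computational UQ of nonnegativity constrained linear inverse problems, *SIAM J. Sci. Comput.* 42 (2020).
6. V. I. Bogachev, *Gaussian Measures*, AMS, 1998.
7. T. Dupont and R. Scott, Polynomial approximation of functions in Sobolev spaces, *Math. Comp.* 34 (1980).
8. J. M. Everink, Y. Dong and M. S. Andersen, Bayesian inference with projected densities, arXiv:2209.12481.
9. J. M. Everink, Y. Dong and M. S. Andersen, Sparse Bayesian inference with regularized Gaussian distributions, *Inverse Problems* 39 (2023).
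10. J. M. Everink, C. Zhang, A. M. A. Alghamdi, R. Laumont, N. A. B. Riis and J. S. Jørgensen, A computational framework and implementation of implicit priors in Bayesian inverse problems, arXiv:2509.11781.
11. D. Feyel and A. S. Üstünel, Monge–Kantorovitch measure transportation and Monge–Ampère equation on Wiener space, *Probab. Theory Related Fields* 128 (2004).
12. J. Frehse, Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung, *Abh. Math. Sem. Univ. Hamburg* 36 (1971).
13. P. Groeneboom, Brownian motion with a parabolic drift and Airy functions, *Probab. Theory Related Fields* 81 (1989).
14. M. Lassas and S. Siltanen, Can one use total variation prior for edge-preserving Bayesian inversion?, *Inverse Problems* 20 (2004).
15. P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.
16. M. Meyer and M. Woodroofe, On the degrees of freedom in shape-restricted regression, *Ann. Statist.* 28 (2000).
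17. G. Molchan, The inviscid Burgers equation with fractional Brownian initial data: the dimension of regular Lagrangian points, *J. Stat. Phys.* 167 (2017).
18. D. Nualart and S. Tindel, Quasilinear stochastic elliptic equations with reflection, *Stochastic Process. Appl.* 57 (1995).
19. Ya. G. Sinai, Statistics of shocks in solutions of inviscid Burgers equation, *Comm. Math. Phys.* 148 (1992).
20. A. M. Stuart, Inverse problems: a Bayesian perspective, *Acta Numer.* 19 (2010).
21. M. Talagrand, Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.* 6 (1996).

## Appendix A. Pointwise values of Sobolev functions

The following fact is classical [1, Chapter 6]. We include its short proof.

**Lemma A.1.** Let $r\ge0$, let $g\in H^r$, and let $\sigma\in H^{-r}$ be a nonnegative measure. For $\sigma$-almost every $t$, the averages of $g$ over $B(t,\ell)$ converge as $\ell\to0$. The limit is $\sigma$-integrable, and its integral is $\langle\sigma,g\rangle$.

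*Proof.* For $r=0$, this is Lebesgue's differentiation theorem. For $r>0$, write $g=G*g_0$, where $G\ge0$ is the kernel of $\Lambda^{-r/2}$ and $\|g_0\|_{L^2}=\|g\|_r$.

All averages of $g$ around $t$ are bounded in modulus by $(G*\mathcal Mg_0)(t)$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. By Tonelli's theorem and the maximal inequality,

$$\int G*\mathcal Mg_0\,d\sigma\le\|G*\sigma\|_{L^2}\|\mathcal Mg_0\|_{L^2}\le C\|\sigma\|_{-r}\|g\|_r .$$

The claim holds for smooth $g$, and this bound extends it to $H^r$ by density. ∎
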